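# Near-Optimal Subsampling for Risk-Based Linear Regression Under Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-based regression minimizes a symmetric norm of the residuals, such as their conditional value at risk (CVaR). Such an objective is generally not a sum over the observations. We study how many reweighted observations are needed to preserve it at every coefficient vector. To each symmetric norm on $\mathbb R^n$ we attach an explicit function $M$ that depends only on the norms of 0–1 vectors. For every $n\times d$ matrix, one sampling rule, which uses the norm only to set the sample size, attains relative error $\varepsilon$ with $M(d/\varepsilon^2)$ rows, up to polylogarithmic factors in $n$ inside and outside $M$. For every symmetric norm, this bound, capped at $n$, is worst-case optimal up to such factors when $\varepsilon$ is constant and $d\ge C\log^2 n$. For the average of the $k\le n/4$ largest residuals and the same range of $d$, the resulting bound $\min\{n,dn/(k\varepsilon^2)\}$ is also nearly tight in $\varepsilon$. The sample can be computed in $\tilde O(\mathrm{nnz}(A)+n+d^4)$ arithmetic operations. The rule extends to the nonconvex value at risk and truncated CVaR, at the price of another factor $\varepsilon^{-2}$ and a small shift of the trimming level.

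**Keywords:** risk measures • (conditional) value at risk • symmetric norms • coresets • lower bounds

## 1. Introduction

A model that averages its losses over the data can often be fitted on a small weighted subsample. A risk-sensitive model weights each residual according to its rank, which depends on all the other residuals and changes with the coefficients. This paper asks how far such a model can be subsampled.

Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, $\lambda\ge0$ and a penalty $p\ge0$, consider

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \|Ax-b\|+\lambda\,p(x). \tag{1}$$

Here $\|\cdot\|$ is a *symmetric norm*, meaning that it is invariant under permutations and sign changes of the coordinates. Every law-invariant coherent risk measure of the absolute residuals is such a norm. The leading example is the CVaR $\|y\|_{(k)}/k$, where $\|y\|_{(k)}$ is the sum of the $k$ largest $|y_i|$.

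Wu et al. (2023) name the nonseparability of the CVaR as one of two main obstacles to solving (1) at scale, because it obstructs sampling. They develop a semismooth Newton method on all observations, as do Xiao et al. (2026) for spectral risk measures. Levy et al. (2020) instead estimate gradients from fresh samples. We seek one subsample that replaces the data altogether.

For a vector $w$ of nonnegative integer weights, form $y^w\in\mathbb R^n$ by listing each $|y_i|$ exactly $w_i$ times, padding with zeros, and keeping the $n$ largest terms. We call $w$ an **$\varepsilon$-coreset** of $A$ if

$$(1-\varepsilon)\|Ax\|\le\|(Ax)^w\|\le(1+\varepsilon)\|Ax\|\qquad\text{for all }x. \tag{2}$$

Its size is its number of nonzero entries. The middle term of (2) is convex in $x$. If $w$ is an $\varepsilon$-coreset of $[A,b]$, then a minimizer of the subsampled problem solves (1) within a factor $(1+\varepsilon)/(1-\varepsilon)$, for every $\lambda$ and $p$.

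Coresets are well understood when the objective is defined through a sum. For the $\ell_p$ norm, about $d^{\max(1,p/2)}$ rows suffice at constant accuracy (Bourgain et al. 1989, Cohen and Peng 2015), and this is nearly optimal (Li et al. 2021). There are extensions to Orlicz norms and M-estimators (Song et al. 2019, Musco et al. 2022, Jambulapati et al. 2024).

For a general symmetric norm, the closest result we know is that of Song et al. (2019). Their sketch gives the approximation factor $\sqrt d\cdot\mathrm{mmc}\cdot\mathrm{polylog}(n)$. Here mmc is the maximum modulus of concentration, which Błasiok et al. (2017) used to characterize the streaming complexity of the norm of a single vector. Coresets for rank-weighted objectives have also been studied in clustering (Braverman et al. 2019).

Our first contribution is a formula for the coreset size of every symmetric norm. Let $\varphi(j)$ be the norm of a 0–1 vector with $j$ ones. For $D\ge1$, define

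$$\kappa(D):=\max\Big\{\frac{m\,\varphi(j)^2}{j\,\varphi(m)^2}\;:\;1\le j\le m\le n,\ \ \varphi(m)^2\le D\varphi(j)^2\Big\},\qquad M(D):=D\kappa(D). \tag{3}$$

Put $L:=\log_2(2n)$, and let $C$ and $c$ denote positive absolute constants. We prove the following.

- Every matrix has an $\varepsilon$-coreset of size at most $CL^6M(CdL^2/\varepsilon^2)$ (Theorem 2). A single sample serves all norms for which it is large enough.
- For every symmetric norm and $d\ge CL^2$, some matrix has no $\frac12$-coreset with fewer than $cL^{-1}\min\{n,M(cd/L^2)\}$ rows (Theorem 5). A corresponding bound holds for the number of bits in any summary.

**Table 1.** Worst-case coreset sizes for constant $\varepsilon$ and $d\ge CL^2$, up to powers of $L$ and capped at $n$

| Norm | $\varphi(j)$, up to scaling | Size |
|---|---|---|
| CVaR of absolute residuals | $\min(j,k)$ | $dn/k$ |
| Square root of the CVaR of squared residuals | $\min(j,k)^{1/2}$ | $dn/k$ |
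| $\ell_p$, or any norm with the same $\varphi$ ($p$ fixed) | $j^{1/p}$ | $d^{\max(1,p/2)}$ |

Our second contribution is to compute the sample in input-sparsity time, up to logarithmic factors and an additive $\mathrm{poly}(d)$ term. Because $\kappa\le CL\cdot\mathrm{mmc}^2$, this reduces (1) to $\tilde O(d\cdot\mathrm{mmc}^2/\varepsilon^2)$ rows with approximation factor $1+\varepsilon$. We also treat the nonconvex models of Wu et al. (2023).

The sampling rule combines known ideas. It repeatedly removes a volumetric spanner (Hazan and Karnin 2016, Bhaskara et al. 2023, Woodruff and Yasuda 2023) and samples the $j$th layer at a rate proportional to $1/j$, following the peeling technique of Agarwal et al. (2008) and Varadarajan and Xiao (2012). The new step is Theorem 1, which bounds the error in all the norms $\|\cdot\|_{(k)}$ at once.

The results are theoretical, and the logarithmic factors are not optimized. They are informative when $d\ll n$, as in the reduced problems produced by adaptive sieving. For the $\ell_p$ norm with $p>2$, specialized sampling has a better dependence on $\varepsilon$.

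Section 2 collects background. Section 3 analyzes the sampling rule, and Section 4 accelerates it. Section 5 treats trimmed objectives, and Section 6 proves the lower bounds.

## 2. Preliminaries

Throughout, $n\ge2$, $[n]:=\{1,\dots,n\}$, and $A_i$ is the $i$th row of $A$. The constants $C,c$ may change from line to line, and $\tilde O$ hides powers of $\log(nd)$. We write $y_{[j]}$ for the $j$th largest $|y_i|$, with $y_{[j]}=0$ for $j>n$. Likewise, $y^w_{[j]}$ is the $j$th largest term of the zero-padded weighted list, for every $j\ge1$. We write $w(S):=\sum_{i\in S}w_i$, and $\mathbf 1$ is the all-ones weight vector.

The dominance theorem of Fan (1951) states that if $\|u\|_{(k)}\le\|v\|_{(k)}$ for all $k$, then $\|u\|\le\|v\|$ for every symmetric norm. Thus $\varphi$ is nondecreasing and

$$y_{[k]}\le\|y\|_{(k)}/k\le\|y\|/\varphi(k). \tag{4}$$

The nonincreasing vector $\zeta:=(1/\varphi(j))_{j\in[n]}$ satisfies

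$$\|\zeta\|_{(k)}\ge k/\varphi(k),\qquad\|\zeta\|\le L, \tag{5}$$

because each dyadic block of $\zeta$ has norm at most one. We also use the formula of Rockafellar and Uryasev (2000),

$$\|y^w\|_{(k)}=\min_{\tau\ge0}\Big\{k\tau+\sum_iw_i(|y_i|-\tau)_+\Big\}, \tag{6}$$

in which the minimum is attained at $\tau=y^w_{[k]}$.

Two further standard facts are needed.

- *Bernstein's inequality.* A sum of independent centered variables, each bounded in absolute value by $B$ and with total variance at most $V$, has absolute value at most $\sqrt{2Vt}+Bt$ with probability at least $1-2e^{-t}$.
- *Pattern counting.* A system of $N$ nonstrict affine inequalities in $h$ real variables has at most $(N+1)^h$ patterns of truth values.

For $T\subseteq[n]$, let

$$\operatorname{lev}_T(i):=\min\Big\{\|\xi\|_2^2:\ A_i=\sum_{j\in T}\xi_jA_j\Big\},$$

with value $+\infty$ if no representation exists. When finite, it equals $A_iH^+A_i^\top$, where $H=\sum_{j\in T}A_j^\top A_j$. The next lemma is the known local search construction of a volumetric spanner (see Bhaskara et al. 2023).

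**Lemma 1.** *Given a set $S$ of rows, one can find in $\tilde O(|S|d^3)$ operations a subset $T$ of size $\min\{|S|,10d\}$ with $\operatorname{lev}_T(i)\le1/4$ for all $i\in S\setminus T$.*

**Proof.** Assume $|S|>10d$. Work in the span of the rows, and assume that its dimension $r$ is positive. Gram–Schmidt with largest-residual pivoting selects $r$ rows, with residual norms $h_1,\dots,h_r$. In the resulting orthonormal basis, the $j$th coordinate of every row is at most $h_j$ in absolute value. Hadamard's inequality gives $\det H\le(10d)^r\prod_jh_j^2$ for any $10d$ rows. Start with $10d$ rows that include the pivots, so that $\det H\ge\prod_jh_j^2$.

Suppose $\operatorname{lev}_T(i)>1/4$ for some $i\notin T$. Adding row $i$ multiplies the determinant by more than $5/4$. For the enlarged matrix $H'$, the numbers $A_jH'^{-1}A_j^\top$, $j\in T$, sum to at most $r$, so one of them is at most $1/10$. Deleting that row multiplies the determinant by at least $9/10$. Each swap thus gains a factor $9/8$, and there are $O(d\log(2d))$ swaps. Each costs $O(|S|d^2)$ operations. ∎

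## 3. A Sampling Rule for Convex Risk-Based Regression

### 3.1. Layerings and the Sampling Rule

A set $B\subseteq[n]$ **$s$-dominates** row $i$ if $A_i=\sum_{j\in B}\xi_jA_j$ for some $\xi$ with $\|\xi\|_2\le1$ and at most $s$ nonzero entries. For $s\ge1$, a set dominates its own rows.

An **$s$-layering** is a partition of $[n]$ into groups $G_\ell$, indexed by the powers of two $1\le\ell\le n$, with the following property: for each nonempty $G_\ell$, there are $\ell$ pairwise disjoint sets, each of which $s$-dominates every row of $G_\ell$. The *cost* of the layering is $\sum_\ell|G_\ell|/\ell$.

Every matrix has a $10d$-layering of cost at most $10dL$. Indeed, apply Lemma 1 repeatedly to the remaining rows to obtain layers $B_1,B_2,\dots$, and put $G_\ell:=B_\ell\cup\dots\cup B_{2\ell-1}$. Each of $B_1,\dots,B_\ell$ dominates $G_\ell$, and $|G_\ell|\le10d\ell$.

**Algorithm 1** (Layered Sampling)

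Input: an $s$-layering and a parameter $Q\ge L^4$.

1. For each group, set $\omega_\ell:=\max\{1,\lfloor\ell/Q\rfloor\}$.
2. Independently for each $i\in G_\ell$, set $w_i=\omega_\ell$ with probability $1/\omega_\ell$, and $w_i=0$ otherwise.

The expected size of $w$ is at most $2Q$ times the cost.

**Theorem 1.** *Let $w$ be the output of Algorithm 1, and let $\sigma:=L^2/\sqrt Q$. With probability at least $1-1/n$, for all $y\in\operatorname{range}(A)$ and all $1\le k\le m\le n$,*

$$\big|\|y^w\|_{(k)}-\|y\|_{(k)}\big|\le C\Big[\sigma\|y\|_{(k)}+\sigma\Big(k\sum_{k<j\le m}y_{[j]}^2\Big)^{1/2}+k\sqrt s\,y_{[m+1]}\Big]. \tag{7}$$

The entries of rank beyond $m$ enter (7) only through their maximum, however many there are. This produces the restriction on $\varphi(m)/\varphi(j)$ in (3).

**Theorem 2.** *On the event of Theorem 1, $w$ is an $\varepsilon$-coreset for every symmetric norm and every $\varepsilon\in(0,1)$ such that*

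$$Q\ge CL^7\varepsilon^{-2}\,\kappa(CsL^2/\varepsilon^2). \tag{8}$$

*With the layering above and the least such $Q$, the expected size is at most $CL^6M(CdL^2/\varepsilon^2)$.*

### 3.2. Counting Residual Patterns

Define the truncated energy

$$E(y):=\sum_{i:\ |y_i|>1/\sqrt s}\min\{y_i^2,1\}.$$

Note that $E(y/\delta)$ is nonincreasing in $\delta$.

The next lemma shows that a vector of small energy has a short approximate description on a deep group. It plays the role of the codeword counting bound of Khanna et al. (2024), and its proof includes a perceptron covering argument in the manner of Zhang (2002).

**Lemma 2.** *For each nonempty group $G_\ell$, there are families $\{0\}=\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of nonnegative integer vectors on $G_\ell$, with $|\mathcal F_h|\le2^{ChL}$, that have the following property. For all $y\in\operatorname{range}(A)$ and $\tau\ge0$, some $q\in\mathcal F_h$ with $h=\lfloor E(y)/\ell\rfloor$ satisfies*

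$$\min\{(|y_i|-\tau-5)_+,\,n^2\}\le q_i\le(|y_i|-\tau)_+\qquad(i\in G_\ell). \tag{9}$$

**Proof.** Fix the $\ell$ disjoint dominating sets and their coefficient vectors in advance. Given $y$, one of these sets, say $B$, contributes less than $h+1$ to $E(y)$. Its coefficient vectors $\xi_i$ satisfy $y_i=\langle\xi_i,y_B\rangle$ for $i\in G_\ell$.

Split $y_B=u+v+z$. The vector $u$ holds the entries of magnitude above $1$, the vector $z$ holds those of magnitude at most $1/\sqrt s$, and $v$ holds the rest. Then

$$|\operatorname{supp}u|\le h,\qquad\|v\|_2^2<h+1,\qquad|\langle\xi_i,z\rangle|\le\|\xi_i\|_1/\sqrt s\le1.$$

Start from $v'=0$. While some $i\in G_\ell$ has $|\langle\xi_i,v-v'\rangle|>1$, add $\pm\xi_i$ to $v'$, with the sign of this inner product. Each step lowers $\|v-v'\|_2^2$ by more than one, so there are at most $h$ steps. At the end, $\tilde y_i:=\langle\xi_i,u+v'\rangle$ is within $2$ of $y_i$. Hence (9) holds for

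$$q_i:=\min\{n^2,\lfloor(|\tilde y_i|-\tau-2)_+\rfloor\}.$$

Let $\mathcal F_h$ contain all vectors given by this formula, where $B$ is one of the fixed sets, $u$ has at most $h$ nonzero entries, $v'$ is a sum of at most $h$ terms $\pm\xi_i$, and $\tau\ge0$. Then $\mathcal F_0=\{0\}$.

For $h\ge1$, there are at most $n(n+1)^h(2n+1)^h$ choices of $B$, $\operatorname{supp}u$ and $v'$. Given these, $q$ is determined by the truth values of

$$\pm\tilde y_i-\tau-2\ge t\qquad(i\in G_\ell,\ t\in[n^2]).$$

These inequalities are affine in at most $h+1$ variables, namely $\tau$ and the nonzero entries of $u$. They have at most $(2n^3+1)^{h+1}$ patterns, which gives the size bound. ∎

For each group, let $\mathcal V_h$ consist of two kinds of vectors, formed from all $q,q'\in\mathcal F_h$: the differences $q-2q'$ whose entries lie in $[-10,10]$, and the indicator vectors of the supports of all differences $q-2q'$.

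**Lemma 3.** *With probability at least $1-1/n$, the following holds for every group $G_\ell$, every $0\le h\le n$, every $v\in\mathcal V_h$ with support $S$, and every $\rho\in(0,1]$:*

$$\Big|\sum_i(w_i-1)v_i\Big|\le\rho\min\{|S|,w(S)\}+\frac{CLh\ell}{Q\rho}. \tag{10}$$

**Proof.** The left side vanishes if $h=0$ or $\omega_\ell=1$. Otherwise $\omega_\ell\le\ell/Q$. Each summand is centered, is bounded by $10\omega_\ell$, and has variance at most $100\omega_\ell$. Apply Bernstein's inequality with $t=ChL$, and take a union bound over $\ell$, $h$ and $v$. With $\Delta:=CLh\ell/Q$, the left side of (10) is then at most $\sqrt{\Delta|S|}+\Delta$.

Applied to the indicator of $S$, this bound gives $|S|\le2w(S)+3\Delta$. Therefore

$$\sqrt{\Delta|S|}+\Delta\le\frac\rho2|S|+\frac\Delta{2\rho}+\Delta\le\rho\min\{|S|,w(S)\}+\frac{3\Delta}\rho.\qquad∎$$

### 3.3. From Patterns to Norms

Below, $(\alpha,\beta)$ denotes either $(w,\mathbf 1)$ or $(\mathbf 1,w)$. The minimum in (10) lets us treat both directions together.

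**Proof of Theorem 1.** Assume the event of Lemma 3. We may suppose that $y\ne0$, and also that $Q<n$, because otherwise $w=\mathbf 1$. Put

$$Y:=\Big(\sum_{k<j\le m}y_{[j]}^2\Big)^{1/2},\qquad\gamma:=\frac{\sigma\|y\|_{(k)}}k+\frac{\sigma Y}{\sqrt k}+\sqrt s\,y_{[m+1]}.$$

We must bound the error by $Ck\gamma$. Since $\sigma\ge n^{-1/2}$, we have $\|y\|_\infty\le n^2\gamma$.

Let $\tau:=y^\beta_{[k]}$ and $f_i:=(|y_i|-\tau)_+$. Then

$$\beta(\{f>0\})\le k,\qquad k\tau+\sum_i\beta_if_i=\|y^\beta\|_{(k)}. \tag{11}$$

Set $\delta_j:=2^j\gamma$, and let $J\le2L$ be the least $j\ge0$ with $\delta_j>\|y\|_\infty$. For $0\le j\le J$, apply Lemma 2 on every group to $y/\delta_j$ and $\tau/\delta_j$, and join the results into $q^j\in\mathbb Z^n$. The cap $n^2$ in (9) is inactive, so

$$(f_i-5\delta_j)_+\le\delta_jq^j_i\le f_i. \tag{12}$$

In particular, $q^J=0$. With $v^j:=q^j-2q^{j+1}$, we obtain

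$$\gamma q^0=\sum_{j<J}\delta_jv^j.$$

By (12), $\|v^j\|_\infty\le10$, and $v^j$ is supported in $\{f\ge\delta_j\}$. Its restriction to $G_\ell$ lies in $\mathcal V_h$ for $h=\lfloor E(y/\delta_j)/\ell\rfloor$. Apply (10) with

$$\rho_j:=\frac{\max\{\gamma/\delta_j,\sigma\}}{2L},$$

and sum over $j$ and over the at most $L$ groups. This gives

$$\Big|\sum_i(w_i-1)\gamma q^0_i\Big|\le\sum_{j<J}\delta_j\rho_j\,\beta(\{f\ge\delta_j\})+\frac{CL^3}Q\sum_{j<J}\frac{\delta_j^2E(y/\delta_j)}{\max\{\gamma,\sigma\delta_j\}}. \tag{13}$$

Because $\delta_j\rho_j\le(\gamma+\sigma\delta_j)/(2L)$, Equation (11) bounds the first sum by $k\gamma+\sigma\|y^\beta\|_{(k)}$.

For the second sum, consider the contribution of an entry $y_i$ to $\delta_j^2E(y/\delta_j)$.

- An entry of rank at most $k$ contributes at most $\delta_j|y_i|$.
- An entry of rank in $(k,m]$ contributes at most $y_i^2$.
- An entry of rank above $m$ contributes nothing, because $|y_i|\le\gamma/\sqrt s\le\delta_j/\sqrt s$.

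The second term of (13) is therefore at most

$$C\sigma^2\Big(\frac{\|y\|_{(k)}}\sigma+\frac{Y^2}\gamma\Big)\le Ck\gamma.$$

Now use (6) at the threshold $\tau+5\gamma$, followed by (11)–(13):

$$\begin{aligned}\|y^\alpha\|_{(k)}&\le k(\tau+5\gamma)+\sum_i\alpha_i\gamma q_i^0\\&\le k\tau+\sum_i\beta_if_i+\sigma\|y^\beta\|_{(k)}+Ck\gamma=(1+\sigma)\|y^\beta\|_{(k)}+Ck\gamma.\end{aligned}$$

Choose $(\alpha,\beta)$ so that $\|y^\beta\|_{(k)}$ is the smaller of the two values. Then $\sigma\|y^\beta\|_{(k)}\le\sigma\|y\|_{(k)}\le k\gamma$, and (7) follows. ∎

**Proof of Theorem 2.** Normalize $\|y\|=1$. Let $D:=CsL^2/\varepsilon^2$ be the argument in (8), and write $\kappa=\kappa(D)$. Given $k$, let $m\le n$ be the largest index with $\varphi(m)^2\le D\varphi(k)^2$. By (3) and (4),

$$\|y\|_{(k)}\le\frac k{\varphi(k)},\qquad y_{[j]}^2\le\frac{\kappa k}{j\,\varphi(k)^2}\quad(k<j\le m),\qquad y_{[m+1]}\le\frac1{\sqrt D\,\varphi(k)}.$$

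The right side of (7) is thus at most an absolute constant times

$$\big(\sigma\sqrt{\kappa L}+\sqrt{s/D}\big)\frac k{\varphi(k)}.$$

When the constants in (8) are large enough, (5) gives

$$\big|\|y^w\|_{(k)}-\|y\|_{(k)}\big|\le\frac\varepsilon L\|\zeta\|_{(k)}\qquad\text{for all }k.$$

With $y^\beta$ arranged in nonincreasing order, the dominance theorem yields

$$\|y^\alpha\|\le\|y^\beta+(\varepsilon/L)\zeta\|\le\|y^\beta\|+\varepsilon$$

in both directions. This proves (2). The expected size is at most $20dLQ$, which gives the stated bound. ∎

**Remark.** The quantity mmc is the largest ratio, over $m\le n$, of the maximum to the median of the norm on the Euclidean unit sphere of $\mathbb R^m$. The maximum is at least $\varphi(j)/\sqrt j$ for every $j\le m$. The median is at most $C\varphi(m)\sqrt{L/m}$, because a random unit vector has all entries at most $C\sqrt{L/m}$ in magnitude with probability above $1/2$. Hence $\kappa(D)\le CL\cdot\mathrm{mmc}^2$ for every $D$.

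## 4. Fast Computation of a Layering

Peeling may require about $n/(10d)$ scans of the data. However, Algorithm 1 needs only the groups; the dominating sets merely have to exist. We find the groups by testing rows against uniform samples at geometric rates, an approach related to those of Cohen et al. (2015) and Musco et al. (2022).

Let $t:=\lceil\log_2n\rceil$ and $\theta_j:=4^{-(j+1)/(t+1)}$, so that $1/4=\theta_t<\dots<\theta_{-1}=1$. Write

$$W(T,\theta):=\{i\notin T:\operatorname{lev}_T(i)>\theta\}.$$

**Algorithm 2** (Randomized Layering)

Perform $\lceil4L\rceil$ independent runs of Steps 1 and 2, and then perform Step 3.

1. Set $S_0=[n]$. For $j=1,\dots,t$, form $S_j$ by keeping each row of $S_{j-1}$ independently with probability $1/2$. Set $T_{t+1}=\emptyset$ and $U_{t+1}=[n]$.
2. For $j=t,\dots,0$, apply Lemma 1 to $U_{j+1}\cap S_j$, and add the result to $T_{j+1}$ to form $T_j$. Then compute a set $U_j$ with $W(T_j,\theta_{j-1})\subseteq U_j\subseteq W(T_j,\theta_j)$.
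3. Let $j(i)$ be the largest $j$ such that $i\notin U_j$ in every run. Fix a power of two $P\in[3L,6L)$, and put $i$ in $G_\ell$ with $\ell=\max\{1,2^{j(i)}/P\}$.

**Theorem 3.** *With probability at least $1-1/n$, Algorithm 2 uses $\tilde O(\mathrm{nnz}(A)+n+d^4)$ real arithmetic operations and returns an $s$-layering with $s=O(dL)$ and cost $O(dL^5)$. Given this layering, Algorithm 1 with the least $Q$ satisfying (8) has expected size at most $CL^9M(CdL^3/\varepsilon^2)$.*

**Proof.** Put $s:=10d(t+1)$. Then $T_j\subseteq S_j$ and $|T_j|\le s$. The constants below are chosen so that all failure probabilities sum to at most $1/n$.

*Computing $U_j$.* One Gaussian vector in the kernel of $H=\sum_{i\in T_j}A_i^\top A_i$ almost surely detects all rows outside the span of $T_j$. For the other rows, a Johnson–Lindenstrauss projection with $O(L^3)$ columns estimates all values $\|A_i(H^+)^{1/2}\|_2^2$ within a factor $1\pm c/L$. This separates $\theta_j$ from $\theta_{j-1}$, at a cost of $\tilde O(\mathrm{nnz}(A)+n+d^3)$.

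*Size of $U_j$.* Take $i\in S_j\setminus T_j$. If $i\in U_{j+1}$, then $\operatorname{lev}_{T_j}(i)\le1/4$. Otherwise, $\operatorname{lev}_{T_j}(i)\le\operatorname{lev}_{T_{j+1}}(i)\le\theta_j$. Hence $S_j$ is disjoint from $W(T_j,\theta_j)$. In particular, $U_0=\emptyset$, so $j(i)$ is defined.

A fixed set of at least $C2^jsL$ rows misses $S_j$ with probability at most $e^{-CsL}$. A union bound over the at most $(n+1)^s$ candidates for $T_j$ gives

$$|U_j|\le C2^jsL. \tag{14}$$

Given $S_j$ and $U_j$, the rows of $U_j$ belong to $S_{j-1}$ independently, each with probability at most $2^{1-j}$. Also, $\mathbb E|S_t|\le1$. By Bernstein's inequality, every call to Lemma 1 involves $O(sL)$ rows. This proves the operation count.

*Validity.* If $i\notin U_j$, then $T_j$ $s$-dominates $i$, and so does $S_j$. If the latter event has probability below $1/2$, it occurs in all runs with probability at most $2^{-4L}$. We may thus assume, for every $i$, that a sample at rate $2^{-j(i)}$ $s$-dominates $i$ with probability at least $1/2$.

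The set $[n]$ dominates $G_1$. For $\ell>1$, assign the rows independently and uniformly to $\ell$ parts. Each part is a sample at rate $1/\ell$, so it can be coupled to contain $P$ independent samples at rate $1/(P\ell)$. It fails to dominate a given row of $G_\ell$ with probability at most $2^{-P}\le n^{-3}$. Some assignment therefore provides the required $\ell$ disjoint sets.

*Cost.* A row with $j(i)=j<t$ lies in $U_{j+1}$ in some run. By (14), there are at most $C2^jsL^2$ such rows. The same bound holds for $j=t$, because $n\le2^t$. Each of these rows adds at most $P2^{-j}$ to the cost, for a total of $O(sL^4)=O(dL^5)$. ∎

For the CVaR and other spectral risk measures, the subsampled objective is evaluated by sorting the retained residuals and reading $\varphi$ at their cumulative weights, capped at $n$. No vector of length $n$ needs to be formed.

## 5. Extension to Trimmed Risk Measures

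For an integer $r\ge0$, define the trimmed vector

$$\mathcal T_ry^w:=(y^w_{[r+1]},\dots,y^w_{[r+n]}),\qquad\mathcal T_ry:=\mathcal T_ry^{\mathbf 1}.$$

The truncated CVaR of Wu et al. (2023) averages the residuals of ranks $k_2+1,\dots,k_1$. It equals $\|\mathcal T_{k_2}y\|_{(k_1-k_2)}/(k_1-k_2)$, and the value at risk is the case $k_1=k_2+1$.

The discarded residuals may be arbitrarily large. This causes no difficulty, because each contributes at most one to $E$. Define

$$\kappa_r(D):=\max\Big(\{1\}\cup\Big\{\frac{m\,\varphi(j)^2}{(r+j)\varphi(m)^2}:\ 1\le j\le m\le n,\ \varphi(m)^2\le D\varphi(j)^2\Big\}\Big).$$

**Theorem 4.** *Assume the event of Lemma 3. Take any symmetric norm, integer $r\ge0$ and $\varepsilon\in(0,1)$ with*

$$Q\ge CL^5\varepsilon^{-4}\kappa_r(CsL^2/\varepsilon^2),$$

*and put $r^+:=r+\lceil\varepsilon r\rceil$. Then, for all $y\in\operatorname{range}(A)$,*

$$\|\mathcal T_{r^+}y^w\|\le(1+\varepsilon)\|\mathcal T_ry\|,\qquad\|\mathcal T_{r^+}y\|\le(1+\varepsilon)\|\mathcal T_ry^w\|.$$

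**Proof.** Apply Lemma 2 to $y/\delta$ and $\tau/\delta$, and apply (10) to the indicator of the support of $q$. Summing over the groups gives, for all $\tau\ge0$, $\delta>0$ and $\rho\in(0,1]$,

$$\alpha(\{|y|>\tau+5\delta\})\le(1+\rho)\,\beta(\{|y|>\tau\})+\frac{CL^2}{Q\rho}E(y/\delta). \tag{15}$$

Set $\rho:=\varepsilon/16$ and $\eta:=\varepsilon/(40L)$, and fix $\mu>\|\mathcal T_{r^+}y\|$. For $j\in[n]$, choose

$$\tau=y^\beta_{[r+j]},\qquad\delta=\eta\mu/\varphi(j).$$

The entries of rank at most $r^++j$ contribute at most $2(r+j)$ to $E(y/\delta)$. By (4), the entry of rank $r^++i$ is at most $\mu/\varphi(i)$. For $i>j$, it contributes nothing unless $\varphi(i)^2\le(s/\eta^2)\varphi(j)^2$. In that case, it contributes at most

$$\frac{\varphi(j)^2}{\eta^2\varphi(i)^2}\le\frac{(r+j)\,\kappa_r(s/\eta^2)}{\eta^2\,i}.$$

Thus $E(y/\delta)\le3L\eta^{-2}(r+j)\kappa_r(s/\eta^2)$. The assumption on $Q$ makes the last term of (15) at most $\rho(r+j)$. Hence

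$$\alpha(\{|y|>\tau+5\delta\})\le(1+\rho)(r+j-1)+\rho(r+j)<r^++\lfloor(1+2\rho)j\rfloor. \tag{16}$$

Put $u:=\mathcal T_ry^\beta+5\eta\mu\zeta$ and $u':=\mathcal T_{r^+}y^\alpha$, so that $u_j=\tau+5\delta$. Suppose $u$ has exactly $j-1<n$ entries above a level $a\ge0$. By (16), the number of entries of $u'$ above $a$ is at most

$$\lfloor(1+2\rho)j\rfloor-1\le(1+4\rho)(j-1).$$

The same comparison of counts is trivial when all entries of $u$ exceed $a$. Since

$$\|u\|_{(k)}=\int_0^\infty\min\{k,\#\{i:u_i>a\}\}\,da,$$

we obtain $\|u'\|_{(k)}\le(1+4\rho)\|u\|_{(k)}$ for all $k$. Apply the dominance theorem and (5), and let $\mu$ decrease to $\|\mathcal T_{r^+}y\|$:

$$\|u'\|\le(1+\varepsilon/4)\Big(\|\mathcal T_ry^\beta\|+\frac\varepsilon8\|\mathcal T_{r^+}y\|\Big).$$

For either choice of $(\alpha,\beta)$, we have $\|\mathcal T_{r^+}y\|\le\max\{\|u'\|,\|\mathcal T_ry^\beta\|\}$. Rearranging gives $\|u'\|\le(1+\varepsilon)\|\mathcal T_ry^\beta\|$. ∎

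For the truncated CVaR, put $K=k_1-k_2$, $r=k_2$ and $\varphi(j)=\min(j,K)$. The ratio defining $\kappa_r$ is at most one if $m\le K$. If $m>K$, it is at most $n\min(j,K)^2/((r+j)K^2)\le n/k_1$. Thus $\tilde O(dn/(k_1\varepsilon^4))$ rows suffice, for every $k_2$.

Apply this to $[A,b]$, and take a global minimizer of the subsampled penalized problem at trimming level $r^+$. Its full-data objective at level $(r^+)^+$ is at most $(1+\varepsilon)^2$ times the full-data optimum at level $r$. The subsampled problem is still nonconvex.

## 6. Lower Bounds

For a matrix $\bar A$, let $\mathcal Z(\bar A)$ be the family obtained by replacing arbitrary subsets of its rows with zeros. An **$\varepsilon$-summary** assigns to each $A\in\mathcal Z(\bar A)$ a bit string of a fixed length, from which a decoder returns $\|Ax\|$ within a factor $1\pm\varepsilon$ for every $x$. The decoder may know $\bar A$ and the norm.

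Call $A$ and $A'$ *separated* if $(1-\varepsilon)\|Ax\|>(1+\varepsilon)\|A'x\|$ for some $x$, or if the same holds with the two matrices exchanged. If $\mathcal Z(\bar A)$ has $2^S$ pairwise separated members, then every $\varepsilon$-summary needs at least $S$ bits.

In that case, some member also needs at least $S/(2L)$ rows in every $\varepsilon$-coreset. Indeed, we may cap the weights at $n$ and set them to zero on zero rows. Then $(Ax)^w=(\bar Ax)^w$, so $w$ is itself a summary. There are at most $(n^2+1)^N\le2^{2LN}$ such weight vectors of size at most $N$.

We use two standard consequences of Hoeffding's inequality.

- There is a code in $\{0,1\}^N$ with at least $e^{N/8}$ words and pairwise Hamming distances at least $N/4$.
- For $N\le n$, there are $N$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $2\sqrt{L/d'}$ in magnitude.

### 6.1. Every Symmetric Norm

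**Theorem 5.** *Take any symmetric norm on $\mathbb R^n$, and suppose that $D:=d/(3200L^2)\ge1$. There is an $n\times d$ matrix $\bar A$ such that every $\frac12$-summary of $\mathcal Z(\bar A)$ has at least $c\min\{n,M(D)\}$ bits. Some member of $\mathcal Z(\bar A)$ needs at least $cL^{-1}\min\{n,M(D)\}$ rows in every $\frac12$-coreset.*

**Proof.** Let $k\le m$ attain the maximum in (3), and put $R:=\varphi(m)/\varphi(k)\in[1,\sqrt D]$. Then $M(D)=Dm/(kR^2)$.

If $m\le16k$, then $M(D)\le d$. Let the nonzero rows of $\bar A$ be $\min\{n,d\}$ distinct coordinate vectors. All distinct members of $\mathcal Z(\bar A)$ are then separated, which proves the claim.

Suppose now that $m>16k$, and set

$$H:=\lfloor D/R^2\rfloor,\quad h:=\min\{H,k\},\quad r:=\lceil k/h\rceil,\quad N:=\lfloor m/r\rfloor,\quad B:=\min\{\lfloor H/h\rfloor,\lfloor n/m\rfloor\}.$$

Since $r\le2k/h$, we have $N\ge8h$ and $N\ge mh/(4k)$. Considering the cases $h=H$ and $h=k$ gives

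$$BN\ge\min\{n,M(D)\}/16.$$

Also, $d':=\lfloor d/B\rfloor\ge dh/(2H)\ge1600hR^2L^2$. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^{d'}$ as above.

Take any $I\subseteq[N]$ of size $h$. By Hoeffding's inequality, there are signs for which $x=\sum_{a\in I}\pm u_a$ satisfies

$$\Big|\sum_{a\in I\setminus\{i\}}\pm\langle u_a,u_i\rangle\Big|\le4L\sqrt{h/d'}\le\frac1{10R}\qquad\text{for all }i\in[N].$$

Thus $|\langle u_i,x\rangle|\ge9/10$ for $i\in I$, and $|\langle u_i,x\rangle|\le1/(10R)$ for $i\notin I$.

Let $\bar A$ be block diagonal with $B$ blocks, each containing $r$ copies of every $u_i$. Each block has at most $m$ rows, so we can pad with zeros to size $n\times d$. In each block, let a codeword of length $N$ select the vectors to retain. This gives at least $e^{BN/8}$ matrices.

Two of these matrices differ, in some block, in at least $N/4\ge2h$ positions. So one of them, say $A$, retains a set $I$ of $h$ vectors that the other, $A'$, omits. Place the corresponding $x$ on that block. Then

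$$\|Ax\|\ge\tfrac9{10}\varphi(k),\qquad\|A'x\|\le\frac{\varphi(m)}{10R}=\tfrac1{10}\varphi(k).$$

The matrices are therefore pairwise separated. ∎

The two bounds identify the norms that admit coresets of polynomial size.

**Corollary 1.** *A family of symmetric norms admits $\frac12$-coresets of size $(dL)^{O(1)}$ for all matrices if and only if there is a constant $p$ such that, throughout the family,*

$$m/j\le\big(L\varphi(m)/\varphi(j)\big)^p\qquad\text{for all }1\le j\le m\le n.$$

**Proof.** The condition gives $\kappa(D)\le(L\sqrt D)^p$, and Theorem 2 applies. Conversely, for $D=(\varphi(m)/\varphi(j))^2$, we have $\min\{n,M(D)\}\ge m/j$. Since $M$ is nondecreasing, Theorem 5 with $d=\lceil3200DL^2\rceil$ yields the condition. ∎

### 6.2. The CVaR at Every Accuracy

For the CVaR, $\kappa(D)=n/k$, so Theorem 2 gives $O(L^8dn/(k\varepsilon^2))$ rows. We now match the dependence on $\varepsilon$. The use of Fourier analysis on a cube of logarithmic dimension follows the $\ell_p$ lower bounds of Li et al. (2021).

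**Theorem 6.** *Let $k\le n/4$, $d\ge3200L^2$ and $0<\varepsilon\le1/2$. For the norm $\|\cdot\|_{(k)}$, some $n\times d$ matrix needs at least*

$$cL^{-7}\min\{n,\ dn/(k\varepsilon^2)\}$$

*rows in every $\varepsilon$-coreset.*

**Proof.** Fix a small constant $c_1>0$. If $k\le d$ or $\varepsilon^2>c_1/(2L^4)$, the claim follows from Theorem 5.

Otherwise, set $B:=\lfloor d/(100L)\rfloor$ and $P:=\lfloor n/(4k)\rfloor$. Let $p$ be the largest integer with

$$2^p\le\min\{k/B,\ c_1/(\varepsilon^2L^4)\}.$$

Then $1\le p\le L$. Put $r:=\lfloor k/(B2^p)\rfloor$. Choose unit vectors $u_1,\dots,u_P$ in dimension $\lceil64L\rceil$ with pairwise inner products at most $1/4$ in magnitude.

The matrix $\bar A$ has $B$ diagonal blocks. For each $a\in[P]$ and $v\in\{0,1\}^p$, a block contains $r$ copies of each of the rows $(u_a,v,1)$ and $(u_a,-v,-1)$. One further column supports $k$ additional rows with entry $1$, which are always retained. This fits within size $n\times d$, and we pad with zeros.

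A codeword of length $BP2^p$ decides, for each triple (block, $a$, $v$), whether its $2r$ rows are retained. Let $Z_{b,a}\subseteq\{0,1\}^p$ be the retained set for block $b$ and index $a$.

Consider queries $x$ whose coordinate in the additional column is $1$. On each block $b$ in a chosen set, let $x$ equal

$$\big(u_{a(b)},\ \xi_b/(4p),\ -t_b/(4p)\big),\qquad\xi_b\in\{0,1\}^p,\quad t_b\in\{0,\dots,p\},$$

and let $x$ vanish on the other blocks. Rows with $a\ne a(b)$ have values at most $1/2$ in magnitude. At most $B2^pr\le k$ rows have values above $1$, and the $k$ additional rows have value exactly $1$. Hence

$$\|Ax\|_{(k)}=k+\frac r{4p}\sum_{b\text{ chosen}}\ \sum_{v\in Z_{b,a(b)}}|\langle v,\xi_b\rangle-t_b|\le2k. \tag{17}$$

Take two distinct codewords. In at least $B/8$ blocks, they differ in at least one eighth of the positions. Each such block has an index $a$ for which $g:=1_{Z_{b,a}}-1_{Z'_{b,a}}$ satisfies $\|g\|_2^2\ge2^p/8$. By Parseval's identity, some $\xi\in\{0,1\}^p$ has

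$$\Big|\sum_vg(v)(-1)^{\langle v,\xi\rangle}\Big|\ge\|g\|_2.$$

On $\{0,\dots,p\}$, we can write $(-1)^z=\sum_{t=0}^p\nu_t|z-t|$ with $|\nu_t|\le C$. To see this, take $\nu_t=2(-1)^{t+1}$ for $0<t<p$. The remainder is affine, with endpoint values $O(p)$, so it is a combination of $|z|$ and $|z-p|$ with bounded coefficients. Some $t$ therefore satisfies

$$\Big|\sum_vg(v)\,|\langle v,\xi\rangle-t|\Big|\ge c\,2^{p/2}/p.$$

These sums have the same sign in at least $B/16$ blocks. Choose those blocks in (17). The values of the two matrices then differ by at least

$$c\,Br\,2^{p/2}/p^2\ge c\,k\,2^{-p/2}/L^2>4\varepsilon k,$$

provided that $c_1$ is small enough. The matrices are thus pairwise separated. There are at least $e^{BP2^p/8}$ of them, and

$$BP2^p\ge c\min\{n,\ dn/(k\varepsilon^2L^5)\}.$$

The counting argument at the start of this section completes the proof. ∎
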